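# Linear Convergence with Generative Priors: One Short Proof for Two Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hegde (2018) gave linear convergence theorems for two algorithms that solve inverse problems with a generative prior: projected gradient descent with approximate projections, and a "myopic" variant that allows a sparse deviation from the model. We prove the first theorem by a single chain of four inequalities, the standard majorization argument, and show that none of the four can be dropped. We then show that the second theorem needs no analysis of its own, because the myopic algorithm is the first algorithm run on a Cartesian product. The contraction factors printed in the original statements contain errors, which we identify and correct.

## I. INTRODUCTION

### A. Motivation

A generative network $G:\mathbb R^k\to\mathbb R^n$ can serve as a prior for an inverse problem [3]. One chooses a loss $F$ that measures disagreement with the observations and solves
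$$\min F(x)\quad\text{subject to}\quad x\in S .$$
Here $S$ is the range of $G$, possibly enlarged by sparse corrections [4].

Hegde [1] analyzes one algorithm for each choice of $S$, assuming restricted convexity and smoothness with constants $\alpha\le\beta$. The two analyses are separate. The first estimates the increment $F(x_{t+1})-F(x_t)$ by completing a square, expanding it again and rearranging. The second repeats this with a six-term expansion and then estimates the cross terms one by one. Our aim is to remove these calculations.

### B. Contributions

Write $\kappa=\beta/\alpha$. We prove the main theorem [1, Theorem 1] with contraction factor $\kappa-1$ and an explicit error term, for an arbitrary set $S$. The statement in [1] prints $2-\kappa$. This is a misprint: its proof, the paragraph after the proof, and the later version [2] all have $\kappa-1$. Our bound implies the printed one for $\kappa\le 3/2$, and we show that the printed one is false for $3/2<\kappa<2$. This is **Contribution I**.

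We then deduce the model-mismatch result [1, Theorem 2] by a change of variables, under weaker hypotheses. Its printed factor also needs correcting. Our factor is smaller than the one that the calculation in [1] yields once its arithmetic is repaired; Remark 2 gives the full comparison. This is **Contribution II**.

The two simplifications differ in kind. The first removes the algebra from the proofs in [1], [2], [7], but it uses the same underlying inequalities and we claim no new idea for it. Proposition 1 shows that no proof can avoid those inequalities. The second replaces an entire argument by a reduction that we have not seen applied to this theorem.

### C. Techniques

A projected gradient step minimizes a quadratic model of $F$ over $S$. On $S$, this model lies above $F$ and exceeds it by a controlled amount. Comparing its values at the new iterate and at the optimum proves the first theorem.

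For the second theorem, we keep the pair $(u,v)$ as the variable in place of the sum $u+v$. Two separate projections then form one projection onto a product set. Incoherence is used once, to say that $(u,v)\mapsto u+v$ nearly preserves distances.

## II. BACKGROUND AND RELATED WORK

### A. Projections onto nonconvex sets

Arguments of this type were given by Garg and Khandekar [5] for sparse least squares, and by Blumensath [6] for unions of subspaces. Jain and Kar [7, Section 3.3] treat general losses and sets, with exact projections and $\nabla F(x^*)=0$. The proof in [1], repeated in [2], adapts theirs.

### B. Majorization

The chain we use for Theorem 1 is the majorization–minimization inequality. The closest formulation is due to Mairal [8, Lemma 2.1, Proposition 2.2, Section 2.2], who follows Nesterov [9]. It is stated there for exact minimization over a convex set, and it already gives the factor $\kappa-1$ in that setting. The chain visits only three points, so it carries over to the present setting.

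### C. Model mismatch

The myopic algorithm extends the SPIN algorithm of Hegde and Baraniuk [10]. The cross-term analysis in [1] comes from that paper, as does the elementary estimate behind (6) below. Soltani and Hegde [11] stack two sparse coefficient vectors and impose restricted convexity on the stacked loss. This is the closest precedent we know for our reduction. We use stacking to transfer a theorem about one arbitrary set to a sum of two.

The proofs below do not depend on any cited result.

## III. MAIN ALGORITHM AND ANALYSIS

All norms are Euclidean, and $F$ is continuously differentiable. Let $x^*$ be a minimizer of $F$ over the feasible set, and put
$$e_t=F(x_t)-F(x^*),\qquad D(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle .$$

### A. Definitions and assumptions

**Definition 1 (Approximate projection).** A map $P$ with values in $S$ is an *$\varepsilon$-projection* onto $S$ if $\|P(z)-z\|^2\le\|y-z\|^2+\varepsilon$ for all $z$ and all $y\in S$.

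**Definition 2 (Restricted strong convexity/smoothness).** $F$ satisfies *RSC/RSS* on $S$ with constants $0<\alpha\le\beta$ if
$$\tfrac\alpha2\|y-x\|^2\le D(y,x)\le\tfrac\beta2\|y-x\|^2\qquad\text{for all }x,y\in S.$$
The lower bound is RSC and the upper bound is RSS.

**Definition 3 (Incoherence).** Sets $U,V$ are *$\mu$-incoherent*, where $0\le\mu<1$, if
$$|\langle u'-u,v'-v\rangle|\le\mu\|u'-u\|\,\|v'-v\|\qquad\text{for all }u,u'\in U,\ v,v'\in V.$$

**Remark 1.** Let $\gamma\ge\|\nabla F(x^*)\|$. By Cauchy–Schwarz,
$$D(x_t,x^*)\le e_t+\gamma\|x_t-x^*\|. \tag{1}$$
The standing assumptions of [1] are that $\kappa<2$, that $\mathrm{Range}(G)$ has diameter $\Delta$, a positive constant, and that $\gamma\Delta=O(\varepsilon)$.

As in the proofs of [1], the current iterate must be feasible. Every iterate after $x_0$ is feasible, so if $x_0$ is not, we start counting one step later.

### B. Contribution I: Projected gradient descent

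The algorithm $\varepsilon$-PGD uses an $\varepsilon$-projection $P$ onto $S$ and iterates
$$x_{t+1}=P\big(x_t-\eta\nabla F(x_t)\big).$$

**Theorem 1.** *Let $F$ satisfy RSC/RSS on a subset $S$ of a Euclidean space, and let $\eta=1/\beta$. Then*
$$e_{t+1}\le(\kappa-1)\,D(x_t,x^*)+\tfrac{\beta\varepsilon}2. \tag{2}$$
*In particular, if $S$ has diameter at most $\Delta$, then*
$$e_{t+1}\le(\kappa-1)\,e_t+(\kappa-1)\gamma\Delta+\tfrac{\beta\varepsilon}2. \tag{3}$$

*Proof.* Let $z=x_t-\nabla F(x_t)/\beta$. The quadratic
$$Q(y)=F(x_t)+\langle\nabla F(x_t),y-x_t\rangle+\tfrac\beta2\|y-x_t\|^2$$
differs from $\frac\beta2\|y-z\|^2$ by a constant. Hence
$$
\begin{aligned}
F(x_{t+1})&\le Q(x_{t+1}) &&\text{(RSS)}\\
&\le Q(x^*)+\tfrac{\beta\varepsilon}2 &&\text{(projection)}\\
&\le F(x^*)+\tfrac{\beta-\alpha}2\|x_t-x^*\|^2+\tfrac{\beta\varepsilon}2 &&\text{(RSC at }x_t)\\
&\le F(x^*)+(\kappa-1)D(x_t,x^*)+\tfrac{\beta\varepsilon}2 &&\text{(RSC at }x^*).
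\end{aligned}
$$
This is (2), and (1) gives (3). ∎

Taking $S=\mathrm{Range}(G)$ and $\gamma\Delta=O(\varepsilon)$ gives [1, Theorem 1]. Summing a geometric series gives its corollary.

**Corollary 1.** *If $\kappa<2$, then*
$$e_T\le(\kappa-1)^Te_0+\frac{(\kappa-1)\gamma\Delta+\beta\varepsilon/2}{2-\kappa}.$$
*So when $\gamma\Delta=O(\varepsilon)$, we have $e_T=O(\varepsilon)$ after $O(\log(e_0/\varepsilon))$ iterations.*

The next statement is not needed for convergence. It shows that the factor cannot be improved and that no step of the proof is redundant.

**Proposition 1.** *Let $1<\kappa<2$. There is an instance of Theorem 1 with exact projections, $\nabla F(x^*)=0$ and $e_1=(\kappa-1)e_0>0$.*

*Moreover, (3) can fail if we drop any one of the following, while keeping every other instance of RSC/RSS: the upper bound on $D(x_1,x_0)$, the lower bound on $D(x^*,x_0)$, or the lower bound on $D(x_0,x^*)$.*

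*Proof.* Take $\alpha=1$ and $\beta=\kappa$, and choose $\tau>0$ with $\tau^2<\kappa-1<\kappa\tau^2$. Let $S$ consist of
$$x^*=(0,0),\qquad x_0=(1,0),\qquad x_1=(0,\tau).$$
A translation moves $x_0$ to the origin if desired. The values and gradients of a smooth function at three points can be prescribed freely. For parameters $p,q,r$, prescribe
$$F(x^*)=0,\qquad F(x_0)=r,\qquad F(x_1)=p-q-\tfrac{\kappa\tau^2}2,$$
$$\nabla F(x^*)=0,\qquad \nabla F(x_0)=\big(q+r,\,-\tfrac{\kappa\tau}2\big).$$
Then $D(x_1,x_0)=p$, $D(x^*,x_0)=q$ and $D(x_0,x^*)=r$. Since $x^*-x_1$ and $x_0-x_1$ are linearly independent, we can choose $\nabla F(x_1)$ so that $D(y,x_1)=\frac12\|y-x_1\|^2$ for all $y\in S$.

Set $p=\kappa(1+\tau^2)/2$ and $q=r=1/2$, so that the three listed bounds are equalities. The remaining quantity $D(x_1,x^*)=(\kappa-1)/2$ lies strictly between its two bounds. Thus RSC/RSS holds on $S$.

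The gradient step from $x_0$ lands at $(1-(q+r)/\kappa,\ \tau/2)$. This point is equidistant from $x^*$ and $x_1$, and strictly farther from $x_0$ because $\kappa<2$. So an exact projection may return $x_1$, and then $e_1=(\kappa-1)e_0$.

Finally, increase $p$, decrease $q$, or decrease $r$ by a small amount. Only the corresponding bound is violated, and $x_1$ is still a nearest point. Now $e_1>(\kappa-1)e_0$. ∎

These examples are valid for all $\varepsilon,\gamma>0$, however small. The printed factor $2-\kappa$ therefore fails for every $\kappa\in(3/2,2)$.

It can also fail on the range of a ReLU network. Take $S=[0,1]$, $F(x)=\frac12(x-1)^2$, $\alpha=1$, $\beta=1.9$ and $x_0=0$. Then $e_1/e_0=(9/19)^2>0.1$.

### C. Contribution II: Model mismatch as a special case

Let $U=\mathrm{Range}(G)$, with $\varepsilon$-projection $P_U$. Let $V=\{B\nu:\|\nu\|_0\le l\}$, where $B$ has orthonormal columns. Keeping the $l$ coefficients of largest magnitude is an exact projection $P_V$ onto $V$. The feasible set is now $U+V$. Myopic $\varepsilon$-PGD sets $x_t=u_t+v_t$ and iterates
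$$u_{t+1}=P_U\big(u_t-\eta\nabla F(x_t)\big),\qquad v_{t+1}=P_V\big(v_t-\eta\nabla F(x_t)\big). \tag{4}$$
In [1], RSC/RSS and incoherence are assumed with all of $\mathrm{Span}(B)$ in place of $V$. We need them only for $V$.

**Theorem 2.** *Let $F$ satisfy RSC/RSS on $U+V$, and let $U,V$ be $\mu$-incoherent. Put*
$$\eta=\frac1{(1+\mu)\beta},\qquad \rho=\kappa\,\frac{1+\mu}{1-\mu}-1 .$$
*Then the iterates (4) satisfy*
$$e_{t+1}\le\rho\,D(x_t,x^*)+\tfrac{\varepsilon}{2\eta}\le\rho\,e_t+\rho\gamma\|x_t-x^*\|+\tfrac\varepsilon{2\eta}. \tag{5}$$

*Proof.* For $w=(u,v)$, write $x=u+v$ and $f(w)=F(x)$. Then $\nabla f(w)=(\nabla F(x),\nabla F(x))$. Squared distances add over the two blocks, so $(P_U,P_V)$ is an $\varepsilon$-projection onto $U\times V$. Thus (4) is $\varepsilon$-PGD for $f$ on $U\times V$.

For $w,w'\in U\times V$, incoherence gives $2|\langle u'-u,v'-v\rangle|\le\mu\|w'-w\|^2$, that is,
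$$(1-\mu)\|w'-w\|^2\le\|x'-x\|^2\le(1+\mu)\|w'-w\|^2. \tag{6}$$
The remainder $D_f(w',w)$ of $f$ equals $D(x',x)$. So $f$ satisfies RSC/RSS on $U\times V$ with constants $(1-\mu)\alpha$ and $(1+\mu)\beta$. Apply (2) to $f$, and then use (1). ∎

The proof in [1] bounds $\|x_t-x^*\|$ by $\Delta$ at this point, which would make the error in (5) $O(\varepsilon)$ at once. That step needs justification, because $U+V$ is unbounded. The following corollary supplies a substitute.

**Corollary 2.** *Suppose $\rho<1$. Put $s_t=\sqrt{D(x_t,x^*)}$ and $b=\gamma\sqrt{2/\alpha}+\sqrt{\varepsilon/(2\eta)}$. Then*
$$\sqrt{\alpha/2}\;\|x_t-x^*\|\le s_t\le\rho^{t/2}s_0+\frac b{1-\sqrt\rho}.$$
*Consequently, under the standing assumptions of [1] and for $\varepsilon\le1$,*
$$e_{t+1}\le\rho\,e_t+O(\varepsilon),$$
*where the implied constant may depend on $\alpha,\beta,\mu,\Delta$ and $s_0$, but not on $t$.*

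*Proof.* The first inequality is RSC. Together with (1) and (5), it gives
$$s_{t+1}^2\le\rho s_t^2+\tfrac\varepsilon{2\eta}+\gamma\sqrt{2/\alpha}\;s_{t+1}.$$
For nonnegative numbers, $s^2\le A+cs$ implies $s\le\sqrt A+c$. Hence $s_{t+1}\le\sqrt\rho\,s_t+b$, and iterating gives the second inequality. In particular $\|x_t-x^*\|$ is bounded. Since $\gamma=O(\varepsilon/\Delta)$, the error in (5) is $O(\varepsilon)$. ∎

**Remark 2 (The constant in [1, Theorem 2]).** Put $a=\kappa\mu/(1-\mu)$, so that $\rho=\kappa-1+2a$. The factor printed in [1], and the same factor with $2-\kappa$ corrected to $\kappa-1$, are
$$H=\frac{2-\kappa+3a/2}{1-a/2},\qquad H'=\frac{\kappa-1+3a/2}{1-a/2}.$$
We assume $a<2$, so that the denominators are positive. The step size used in [1] is $1/\beta$.

1. *The factor $H$ is false in general.* In Proposition 1, append a third coordinate $s$, add $s^2/2$ to $F$, and let $B$ be the third unit vector. Incoherence holds for every $\mu$, and still $e_1=(\kappa-1)e_0$. This exceeds $He_0$ when $\kappa>3/2$ and $\mu$ is small. For $\kappa\le1.49$, on the other hand, our factor is at most $H$, since
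$$(1-\tfrac a2)(\rho-H)=2\kappa-3+\tfrac{(2-\kappa)a}2-a^2\le2\kappa-3+\tfrac{(2-\kappa)^2}{16}<0 .$$

2. *Under the literal hypotheses of [1], we obtain $H'$.* If $B$ is a basis of $\mathbb R^n$, incoherence with all of $\mathrm{Span}(B)$ forces $U$ to be a single point: take $v'-v=u'-u$. Theorem 2 then applies with $\mu=0$ and step size $1/\beta$, and gives the factor $\kappa-1\le H'$.

3. *In general we obtain the same range of convergence as $H'$.* Both $\rho<1$ and $H'<1$ say that $\kappa+2a<2$. In this range $\rho$ exceeds $H'$ by $a(1-\rho)/(2-a)$, and we do not prove the bound with $H'$ itself. Neither does [1], whose calculation loses two factors of $2$. One is in the coefficient of $\|x^*-x_{t+1}\|^2$ in the bound on its term $\mathbb T_2$. The other comes from using $1/\alpha$ for $2/\alpha$ when applying RSC. With these restored, the calculation gives $(\kappa-1+3a)/(1-2a)$ for $a<1/2$, which exceeds $\rho$ whenever $\mu>0$.

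**Remark 3 (The step size $1/\beta$).** The same chain recovers that repaired factor at the original step size. Let $Q$ be the quadratic model of $f$ at $w_t$ with coefficient $\beta$, so that $Q(w)-f(w)=\frac\beta2\|w-w_t\|^2-D(x,x_t)$. By (6),
$$-a\cdot\tfrac\alpha2\|x-x_t\|^2\le Q(w)-f(w)\le(\kappa-1+a)\cdot\tfrac\alpha2\|x-x_t\|^2 .$$
Insert these bounds into $Q(w_{t+1})\le Q(w^*)+\beta\varepsilon/2$, and use $\frac\alpha2\|x_{t+1}-x_t\|^2\le2s_{t+1}^2+2s_t^2$. This gives
$$e_{t+1}\le2a\,s_{t+1}^2+(\kappa-1+3a)\,s_t^2+\tfrac{\beta\varepsilon}2 .$$
By (1), this is a recursion for $e_t$ with factor $(\kappa-1+3a)/(1-2a)$ and error $O(\varepsilon+\gamma\|x_t-x^*\|+\gamma\|x_{t+1}-x^*\|)$.

## IV. DISCUSSION

Both algorithms are governed by inequality (2). Model mismatch only replaces the condition number $\kappa$ by $\kappa(1+\mu)/(1-\mu)$.

The proof of Theorem 2 uses neither sparsity nor the network, so it applies to any two incoherent sets. For least squares with restricted isometry constant $\delta$ on $U+V$, we have $\kappa=(1+\delta)/(1-\delta)$. With our step size, SPIN therefore converges linearly, up to the error in Corollary 2, whenever $\delta<(1-3\mu)/(3-\mu)$. The condition in [10, Theorem 2], for step size $1/(1+\delta)$, is $\delta<(1-11\mu)/(3+7\mu)$.

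Proposition 1 settles the best one-step factor in Theorem 1. We leave open the best dependence on $\mu$ in Theorem 2, where the sparse structure of $V$ may allow an improvement.
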